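# Santa Claus Meets a Descending Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the restricted version of max-min fair allocation, also called the Santa Claus problem. Each of $m$ indivisible items has one non-negative value, each of $n$ players wants some of the items, and the smallest total value received by a player is to be maximized. Asadpour, Feige and Saberi proved that the optimum is at least $\frac15$ of the value of the configuration LP, so it can be estimated in polynomial time within a factor of $\frac15-\epsilon$ for every fixed $\epsilon>0$. We give a simpler proof. An LP solution puts prices on the items, and each player has a budget. A player who can afford a bundle of unused items switches to it, and her budget drops by one. This stops after at most $n^2$ moves, and one summation shows that every player then holds a bundle. The proof uses no alternating trees, topology or local lemma, and it also finds the allocation in polynomial time.

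## 1 Introduction

In max-min fair allocation, a set $R$ of $m$ indivisible items is divided among $n$ players so that the worst-off player does as well as possible. We consider the *restricted assignment* version. Item $j$ has a rational value $v_j\ge 0$ for the players who want it and value $0$ for the others, and values are additive. Let OPT be the largest value that all players can receive simultaneously. It is NP-hard to approximate OPT within a factor better than $\frac12$ [6].

Bansal and Sviridenko [4] introduced the configuration LP for this problem. Feige [12] used the Lovász local lemma to show that its integrality gap is constant. Asadpour, Feige and Saberi [2] obtained the explicit bound $\frac15$, and with it the following theorem.

**Theorem 1 ([2]).** *For every fixed $\epsilon>0$, a polynomial time algorithm computes, for each instance of the restricted assignment problem, a number between $(\frac15-\epsilon)\mathrm{OPT}$ and $\mathrm{OPT}$.*

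Their proof adapts the alternating trees of Haxell [14]. Finer analyses of these trees gave $1/4$ (see [3,16]), then $1/3.833$ [8,16] and $1/3.808$ [9]. Topological methods gave $1/3.534$ [15] and recently $1/3.4$ [7]. These arguments do not find the allocation in polynomial time. Polynomial time algorithms came from a constructive local lemma [13] and from layered alternating trees [1], and the latter approach reaches $\frac14-\epsilon$ [9,10].

We do not improve these constants. Our contribution is a short proof of Theorem 1, and of the bound $\frac15$ behind it, by a different method.

The simplest earlier proofs that we know are of two kinds. The combinatorial proof [2,3], presented compactly in [16], inserts the players one at a time. For each player it maintains an ordered tree of addable and blocking edges, shows that the tree can always grow, contracts it by cascading swaps, and proves termination by a lexicographic signature. The topological proof of the bound $\frac14$ in [15, Sect. 3] is short, but it rests on two theorems about the connectedness of independence complexes.

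Our proof keeps only a partial allocation and one integer per player. There is one kind of move, moves may be made in any order, and termination is immediate because each move lowers one of the integers. Correctness follows by summing one inequality against the LP solution. That inequality comes from an elementary fact about a single set of numbers, which takes a few lines for the factor $\frac16$ and two short lemmas for $\frac15$. As in [2], the only external result is that the LP can be solved approximately.

Some ingredients are borrowed. The split into fat and thin items and the idea of summing against the LP solution are used in [2,4]. Allowing each player one unit of slack, so that the total slack is too small to matter, is familiar from auction algorithms for bipartite matching [5,11]. In those auctions prices rise and players are evicted, whereas here prices fall and nobody is evicted. Modified item values appear, in other forms, in the analyses of [7,16].

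### 1.1 The Configuration LP

For a vector $z$ indexed by items, write $z(S)=\sum_{j\in S}z_j$. Given a target $t$, the configuration LP has a variable $x_{iS}\ge0$ for each player $i$ and each set $S$ of items that she wants with $v(S)\ge t$. Its constraints are

$$\sum_S x_{iS}=1\quad\text{for every player } i,\qquad \sum_{i}\sum_{S\ni j}x_{iS}\le 1\quad\text{for every item } j. \tag{1}$$

Let optLP be the largest feasible target. Every allocation gives a feasible solution, so $\mathrm{optLP}\ge\mathrm{OPT}$. Bansal and Sviridenko [4] showed that, for every fixed $\delta>0$, one can compute in polynomial time a target $t\ge(1-\delta)\,\mathrm{optLP}$ and the non-zero entries of a feasible solution for $t$.

Section 2 describes the auction that rounds such a solution. Section 3 supplies the weights that give the factor $\frac15$.

## 2 A Descending Auction

Fix a feasible solution $x$ for a target $t>0$, and scale the values so that our aim is to give every player value at least $1$. A *bundle* is a set of items of value at least $1$. An item is *fat* if $v_j\ge1$ and *thin* otherwise.

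If a set in the support of $x$ contains a fat item, replace the set by one such item, adding up the variables of a player's sets that become equal. This preserves (1). Every set in the support is now either a fat singleton or a *thin set*, which consists of thin items and has value at least $t$.

The prices will depend on a weight vector $w_S$ for each such set $S$. The item of a fat singleton gets weight $1$. For thin sets we need the following property.

**Definition 1.** Weights $w:S\to\mathbb R_{\ge0}$ are *good* if

$$w(S\setminus F)-w(F)+q(F)\ \ge\ 1 \tag{2}$$

for every $F\subseteq S$ and every $q:F\to\mathbb R_{\ge0}$ such that $q(B)\ge1$ for all bundles $B\subseteq F$.

**The auction.** Each player $i$ starts with no items and with a *budget* $y_i=n$. An item is *free* if nobody holds it. At all times, the *price* of item $j$ is

$$p_j=\sum_i\sum_{S\ni j}x_{iS}\,y_i\,w_S(j).$$

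Repeat the following move as long as possible.

> Choose a player $i$ with $y_i\ge1$ and a bundle $B$ of free items that she wants, with $p(B)\le y_i$. She releases her current bundle, if any, and takes $B$. Decrease $y_i$ by $1$.

Players who already hold a bundle keep moving. A player who is still waiting keeps her full budget, so her contribution to the prices stays the same while the others become poorer.

**Theorem 2.** *If every thin set in the support of $x$ has good weights, then the auction stops after at most $n^2$ moves, and every player then holds a bundle.*

*Proof.* The budgets are non-negative integers whose sum starts at $n^2$ and drops by one in each move. This bounds the number of moves.

Consider the final state, and let $H$ be the set of held items. Prices never rise, and a budget changes only when its owner moves. Hence the bundle held by player $i$ has price at most $y_i+1$, and

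$$p(H)\ \le\sum_{i\text{ holds a bundle}}(y_i+1). \tag{3}$$

We claim that whenever $x_{iS}>0$,

$$y_i\ \le\ y_i\,w_S(S\cap H)-y_i\,w_S(S\setminus H)+p(S\setminus H). \tag{4}$$

This is clear if $y_i=0$, so let $y_i\ge1$.

- Suppose that $S$ is thin. Since $i$ cannot move, every bundle in $S\setminus H$ has price above $y_i$. So (2) applies with $F=S\setminus H$ and $q=p/y_i$, and gives (4).
- Suppose that $S=\{j\}$ is fat. Among the players $i'$ with $x_{i'S}>0$, take one with the largest budget. Then $y_{i'}\ge1$, and $p_j\le y_{i'}$ by (1). Since $i'$ cannot move, $j$ is held, and (4) is an equality.

Multiply (4) by $x_{iS}$ and sum over all $i$ and $S$. By the definition of the prices, the first two terms on the right sum to $p(H)$ and $-p(R\setminus H)$. By (1), the third sums to at most $p(R\setminus H)$, and the left side sums to $\sum_i y_i$. The free items cancel, leaving

$$\sum_i y_i\ \le\ p(H).$$

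By (3), the total budget of the players without a bundle is therefore at most the number of players with one. A player without a bundle has never moved and has budget $n$, so her existence would give $n\le n-1$. □

### 2.1 A First Bound on the Integrality Gap

As an illustration, scale so that $t=6$. Then the weights $w=v/4$ are good on every thin set $S$. Indeed, given $F$ and $q$, remove inclusion-minimal bundles from $F$ until less than $1$ of value remains. Each removed bundle has value below $2$. If there are $k$ of them, then $v(F)<2k+1$ and $q(F)\ge k$, so

$$w(S)-2w(F)+q(F)\ \ge\ \frac64-\frac{2k+1}{2}+k\ =\ 1.$$

This is (2), and Theorem 2 gives $\mathrm{OPT}\ge\mathrm{optLP}/6$.

## 3 A $\frac15$-approximate Solution through Reweighting

Now scale so that $t=5$, and fix a thin set $S$. We will use the weights $v/3$, except when $S$ has five or more items of value above $\frac12$. In that case we first adjust the values.

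**Lemma 1.** *If $S$ consists of thin items and $v(S)\ge5$, then there is $u:S\to[0,1)$ with $u(S)\ge5$ such that*

*(a) every $B\subseteq S$ with $u(B)\ge1$ is a bundle;*

*(b) at most five items have $u_j>\frac12$, and if there are five, their $u$-values sum to $\frac92$.*

*Proof.* If at most four items have $v_j>\frac12$, take $u=v$. Otherwise let $K$ consist of five such items, let $L=S\setminus K$, and let $d=\sum_{j\in K}(1-v_j)$. Then $0<d\le v(L)$. Put

$$u_j=1-\frac{1-v_j}{2d}\quad(j\in K),\qquad u_j=\frac{v_j}{2v(L)}\quad(j\in L).$$

We have $u(K)=\frac92$, $u(L)=\frac12$, and $\frac12<u_j<1$ on $K$, so only (a) remains. A set $B$ with $u(B)\ge1$ must meet $K$. If it contains two items of $K$, it is a bundle. If $B\cap K=\{j\}$, then $u(B\cap L)\ge1-u_j$. This says that $v(B\cap L)\ge(1-v_j)\,v(L)/d\ge1-v_j$, so again $B$ is a bundle. □

**Lemma 2.** *For $S$ and $u$ as in Lemma 1, the weights $w=u/3$ are good.*

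*Proof.* Let $F$ and $q$ be as in Definition 1. The left side of (2) is $\frac13u(S)-\frac23u(F)+q(F)$, and $u(S)\ge5$. So it suffices to show that

$$u(F)\ \le\ 1+\tfrac32\,q(F). \tag{5}$$

Call an item *large* if $u_j>\frac12$ and *small* otherwise. Start with a large item of $F$ of greatest $u$-value, if there is one, and add the small items of $F$ one at a time. If the $u$-value reaches $1$, stop. The set $B$ obtained has $u(B)\le\frac32$ and is a bundle by (a), so $u(B)\le\frac32q(B)$. It is then enough to prove (5) for $F\setminus B$.

Repeating this step, we may assume that the small items of $F$ and its greatest large item, if any, together have $u$-value below $1$. Let $k$ be the number of large items in $F$. If $k\le1$, then (5) holds.

If $k\ge2$, any two large items form a bundle by (a), and averaging over these pairs gives $q(F)\ge k/2$. It remains to check that the other $k-1$ large items have $u$-value at most $\frac34k$. For $k\le4$, their $u$-value is at most $k-1\le\frac34k$. For $k=5$, it is at most $\frac45\cdot\frac92<\frac{15}4$ by (b). □

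**Theorem 3.** *In the restricted assignment problem, if the configuration LP is feasible for a target $t$, then some allocation gives every player value at least $t/5$. Given the non-zero entries of a rational feasible solution for a rational $t$, such an allocation can be found in polynomial time.*

*Proof.* The case $t=0$ is trivial. Otherwise scale so that $t=5$. The allocation exists by Lemma 2 and Theorem 2.

For the running time, note that the proof of Lemma 2 uses $q(B)\ge1$ only for the removed sets and for pairs of large items. With ties broken by a fixed order, these $O(m^2)$ bundles can be listed in polynomial time from $S$ and $F$. Let player $i$ consider only the fat singletons in her support and, for each thin $S$ in her support, the bundles listed for the currently free part of $S$. The proof of Theorem 2 needs only that none of these moves is available at the end. The weights and prices are rationals of polynomial size, so each of the at most $n^2$ moves takes polynomial time. □

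*Proof of Theorem 1.* We may assume $\epsilon<\frac15$. Compute a feasible target $t\ge(1-5\epsilon)\,\mathrm{optLP}$ as in Sect. 1.1, and output $t/5$. Theorem 3 gives $t/5\le\mathrm{OPT}$. Since $\mathrm{optLP}\ge\mathrm{OPT}$, we also have $t/5\ge(\frac15-\epsilon)\mathrm{OPT}$. □

## 4 Open Directions

1. *Better constants.* Lemma 2 has no analogue for $t<5$. Let $S$ consist of five items of value $t/5$. Averaging (2) over the singletons $F$, with $q=0$, gives $w(S)\ge\frac53$. Taking $F=S$ and $q\equiv\frac12$ gives $w(S)\le\frac32$. Can weights that change during the auction reach the factor $\frac14$ known from alternating trees?
2. *Avoiding the LP.* The auction needs a fractional solution to define its prices. Can equally simple prices be computed without first solving an LP?
3. *Other allocation problems.* Theorem 2 uses the thin sets only through inequality (2). For which valuations beyond additive ones do good weights exist?
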